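\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathcal U}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ev}[1]{\langle #1\rangle}
\newcommand{\avg}{\frac1M\sum_{m=1}^M}
\DeclareMathOperator{\diag}{diag}

\title{The Stability Threshold of Local Methods with Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local training saves communication, and diagonal scaling in the style of Adam, RMSProp or OASIS adapts the step to each coordinate. When the two are combined, the standard safeguard is to give all clients the same scaling matrix. We show that this safeguard can fail, and we determine when it works. Let $\kappa$ be the condition number, $\beta$ the momentum of the scaling, and $\theta$ the total normalized step of one round. With two or more local steps on heterogeneous strongly convex problems, worst-case stability is decided, up to constants, by the number $\kappa\min\{\theta,1/\theta\}\min\{\theta,1-\beta\}$. When it is small, the method converges linearly to a noise floor. When it is large, the method can diverge exponentially on two quadratics with a common minimizer and exact gradients. For fixed $\beta$, passing from one local step to two therefore raises the worst-case number of rounds from order $\kappa$ to order $\kappa^{3/2}$, even with the best constant step size. We also prove non-convergence for the actual scaling rules of OASIS, RMSProp and Adam, at arbitrarily small step sizes.
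\end{abstract}

\section{Introduction}

\paragraph{Methods with local steps}
In distributed and federated learning, communication often costs more than computing gradients. Local SGD \cite{mcmahan,stich} lets each client take $H$ steps before the models are averaged. For smooth strongly convex losses, its theory needs no bound on how much the clients differ, except at the solution \cite{khaled,koloskova}.

\paragraph{Scaling}
RMSProp \cite{rmsprop}, Adam \cite{adam} and OASIS \cite{oasis} divide each coordinate of the gradient by a moving average with momentum $\beta$. On one machine with exact gradients, $\beta$ is irrelevant for stability. If the objective is $L$-smooth and the scaling stays between $\alpha I$ and $\Gamma I$, then every step of size $\gamma\le\alpha/L$ decreases the objective.

\paragraph{Sharing the preconditioner}
If clients use different matrices and their models are averaged uniformly, the method can be biased or divergent \cite{chen,wang}. The usual remedy is one matrix for all clients, refreshed at communication times \cite{chen,mime}. Chezhegov et al.\ \cite{savic} analyze this design for a general class of scalings, without assuming that client gradients are similar. Their proof requires $1-\beta=O(\gamma\mu)$, where $\mu$ is the strong convexity constant. On an ill-conditioned problem this leaves the matrix almost frozen, whereas their experiments use the customary $\beta=0.999$. The descent argument above needs no such condition, so the requirement might be an artifact of the proof. This leads to two objectives:
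{\itshape
\begin{itemize}
\item Find the necessary and sufficient condition for local steps and a shared scaling to be stable together.
\item Decide whether an instability can arise from the scaling rules themselves, with no adversary choosing the matrices.
\end{itemize}}

\section{Contributions and related works}

\begin{itemize}
\item {\bf Divergence with a shared preconditioner.}
Local steps with a fixed scaling are stable, and so is a varying scaling without local steps. Their combination is not (Theorem~\ref{thm:lower}). The counterexamples in \cite{chen,wang} rely on disagreement between the clients' preconditioners, which is also the focus of recent work \cite{drift,fedmix}. The counterexample for Adam in \cite{amsgrad} relies on correlation between the scaling and the current sample. The instability in \cite{sharma} involves sampling noise and outer momentum. Our example has none of these features.

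\item {\bf A matching convergence theorem.}
Theorem~\ref{thm:upper} holds for general strongly convex losses with stochastic gradients, up to a constant factor from the divergence region. For small steps, it allows $1-\beta$ to be larger than in \cite{savic} by a factor of order $H/\theta^2$, where $\theta=\gamma HL/\alpha$. It also covers individual scalings with weighted averaging. The analyses in \cite{mime,fedopt} bound heterogeneity uniformly in $x$, and Cheng and Glasgow \cite{cheng} treat identical data. Both assumptions exclude our example. The proof uses the Moreau envelope as a Lyapunov function, following \cite{davis} and its variable-metric versions \cite{alacaoglu,cheng}. The sharp threshold comes from matching the envelope parameter to the speed of the scaling.

\item {\bf Tight round complexity.}
Depending on $\beta$, local steps either divide the worst-case number of rounds by $H$ or multiply it by as much as $\sqrt\kappa$ (Corollary~\ref{cor:rounds}).

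\item {\bf The actual scaling rules.}
For every fixed $\beta<1$, OASIS scaling can diverge almost surely, and RMSProp and Adam scaling can fail to converge. This happens at the critical order $\theta\asymp\kappa^{-1/2}$ (Theorem~\ref{thm:rules}). RMSProp can also cycle with no randomness at all (Theorem~\ref{thm:cycle}).
\end{itemize}

\section{Preliminaries, requirements and notations}

We minimize $f(x)=\avg f_m(x)$ over $\R^d$, where $f_m$ belongs to client $m$. The minimizer is $x_*$, and $\Delta(x)=f(x)-f(x_*)$. We write $\norm{x}_D^2=\ev{x,Dx}$.

\begin{assumption}\label{as:f}
Every $f_m$ is $L$-smooth and $\mu$-strongly convex with $\mu>0$. We put $\kappa=L/\mu$.
\end{assumption}

\begin{assumption}\label{as:noise}
Samples are independent, and the stochastic gradient $\nabla f_m(x,z)$ has mean $\nabla f_m(x)$ and variance at most $\sigma^2$.
\end{assumption}

Heterogeneity is measured only at the solution:
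\[
\zeta^2=\avg\norm{\nabla f_m(x_*)}^2 .
\]
Fix $\Gamma>\alpha>0$ and put $K=\Gamma/\alpha$. The letters $c$ and $C$ denote positive constants that depend only on $K$ and may change from line to line. The symbols $\Theta$ and $\lesssim$ hide such constants.

\section{Preconditioning and the stability of local methods}

\subsection{The method}

Algorithm~\ref{alg} lets each client hold a matrix $\hat D_r^m$ during round $r$. We call the scaling \emph{global} if this matrix does not depend on $m$. The averaging is then uniform, and the algorithm is the method SAVIC of \cite{savic}. As in the proofs of that paper, every round starts from a synchronized point. All our negative results concern global scaling.

\begin{algorithm}[h]
\caption{Local SGD with scaling}\label{alg}
\begin{algorithmic}[1]
\REQUIRE step size $\gamma$, number of local steps $H$, starting point $x_0$
\FOR{$r=0,1,\dots$}
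\STATE update the matrices $\hat D_r^m$ and put $\hat D_r=\avg\hat D_r^m$
\FOR{$m=1,\dots,M$ in parallel}
\STATE $x^m_{r,0}=x_r$
\STATE $x^m_{r,k+1}=x^m_{r,k}-\gamma(\hat D^m_r)^{-1}\nabla f_m(x^m_{r,k},z^m_{r,k})$ for $k=0,\dots,H-1$
\ENDFOR
\STATE $x_{r+1}=\hat D_r^{-1}\avg\hat D^m_r x^m_{r,H}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Preconditioning}

We use the class of scalings from \cite{scaled,savic} and omit the client index. Given diagonal estimates $B_r$ and $\beta\in[0,1)$, the two update rules are
\begin{align}
D_r^2&=\beta D_{r-1}^2+(1-\beta)B_r^2,\label{eq:sq}\\
D_r&=\beta D_{r-1}+(1-\beta)B_r.\label{eq:lin}
\end{align}
In both cases $(\hat D_r)_{ii}=\max\{\alpha,|(D_r)_{ii}|\}$.

RMSProp uses \eqref{eq:sq}, with $B_r$ holding the absolute values of an exact or stochastic gradient of $f$ at $x_r$. Adam scaling is the same with $\beta$ replaced by $\beta_r=(\beta-\beta^{r+1})/(1-\beta^{r+1})$. OASIS uses \eqref{eq:lin} with $B_r=\diag(v_r\odot\nabla^2f(x_r)v_r)$, where the $v_r$ are independent Rademacher vectors.

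\begin{assumption}\label{as:D}
Each scaling follows \eqref{eq:sq} or \eqref{eq:lin}. The entries of $D_{-1}$ and of all $B_r$ are at most $\Gamma$ in absolute value, and $B_r$ is determined before the samples of round $r$ are drawn.
\end{assumption}

\begin{lemma}[cf.\ {\cite[Lemma 1]{scaled}}]\label{lem:D}
Under Assumption~\ref{as:D}, $\alpha I\preceq\hat D^m_r\preceq\Gamma I$ and $\hat D^m_{r+1}\preceq(1+K^2(1-\beta))\hat D^m_r$.
\end{lemma}

The choice $\beta=0$ covers arbitrary sequences of diagonal matrices between $\alpha I$ and $\Gamma I$.

\subsection{Convergence analysis}

The results are stated in terms of
\[
\theta=\frac{\gamma HL}{\alpha},
\qquad
\Lambda=\kappa\,\min\{\theta,1/\theta\}\,\min\{\theta,1-\beta\}.
\]

\subsubsection{Below the threshold}

\begin{theorem}\label{thm:upper}
There is $c_K>0$, depending only on $K$, with the following property. Suppose that Assumptions~\ref{as:f}--\ref{as:D} hold, $\gamma\le\alpha/L$ and $\Lambda\le c_K$.
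\begin{enumerate}
\item[(a)] If $\theta\le 1/(24K)$, then with $\mathcal A=1+\kappa\min\{1,(1-\beta)/\theta\}$,
\[
\E\norm{x_R-x_*}^2\le C\mathcal A\left[e^{-c\theta R/\kappa}\norm{x_0-x_*}^2+\frac{\theta\sigma^2}{\mu LMH}+\frac{\theta^2}{\mu L}\Big(\zeta^2+\frac{\sigma^2}{H}\Big)\right].
\]
\item[(b)] If $\theta>1/(24K)$, then
\[
\E\norm{x_R-x_*}^2\le C\left[e^{-c\theta R/\kappa}\norm{x_0-x_*}^2+\frac{\theta\sigma^2}{\mu LH}+\frac{\zeta^2}{\mu^2}\right].
\]
\end{enumerate}
In particular, convergence is linear when $\sigma=\zeta=0$.
\end{theorem}

\subsubsection{Above the threshold}

\begin{theorem}\label{thm:lower}
There is $C_K$, depending only on $K$, with the following property. Let $H\ge2$ and $\Lambda\ge C_K$, and take either rule \eqref{eq:sq} or \eqref{eq:lin}. Then there are two quadratics on $\R^4$ that satisfy Assumption~\ref{as:f} and have a common minimizer, a point $x_0$, and a periodic sequence $\alpha I\preceq B_r\preceq\Gamma I$, such that Algorithm~\ref{alg} with global scaling, $D_{-1}=\alpha I$ and exact gradients satisfies
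\[
\liminf_{R\to\infty}\frac1R\ln\norm{x_R-x_*}\ \ge\ c\,\min\{\theta,1\}^2\min\{\theta,1-\beta\}\ >\ 0 .
\]
\end{theorem}

Table~\ref{tab} spells out the resulting condition on $\beta$. Short and very long rounds tolerate any scaling. The restriction is strongest at $\theta\asymp1$.

\begin{table}[h]
\centering
\caption{Values of $\beta$ that guarantee stability when $H\ge2$. Each entry is sharp up to constants depending on $K$.}\label{tab}
\begin{tabular}{lcccc}
\toprule
Step of a round & $\theta\lesssim\kappa^{-1/2}$ & $\kappa^{-1/2}\lesssim\theta\le1$ & $1\le\theta\lesssim\kappa$ & $\theta\gtrsim\kappa$\\
\midrule
Condition & none & $1-\beta\lesssim 1/(\theta\kappa)$ & $1-\beta\lesssim\theta/\kappa$ & none\\
\bottomrule
\end{tabular}
\end{table}

Now let $\sigma=\zeta=0$. The \emph{guaranteed rate} of a step size is the infimum of $\liminf_R(-\frac1R\ln\norm{x_R-x_*})$ over all problems, starting points and global scalings allowed by Assumptions~\ref{as:f} and~\ref{as:D}. Let $\mathcal R$ be the reciprocal of its supremum over $\gamma\le\alpha/L$. Thus $\mathcal R$ is the number of rounds that the optimally tuned method needs, asymptotically, to gain a factor $e$.

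\begin{corollary}\label{cor:rounds}
Let $\kappa\ge2$, and take $c_K\le1\le C_K$. Then
\[
\mathcal R=\begin{cases}
\Theta(\kappa), & H=1,\ \text{any }\beta,\\
\Theta(\kappa/H), & H\ge2,\ \kappa(1-\beta)\le c_KH,\\
\Theta\big(\kappa\min\{\sqrt\kappa,\ \kappa(1-\beta)\}\big), & H\ge2,\ \kappa(1-\beta)\ge C_KH.
\end{cases}
\]
In particular, $\mathcal R=\Theta(\kappa^{3/2})$ as $\kappa\to\infty$ for every fixed $H\ge2$ and $\beta<1$.
\end{corollary}

\subsubsection{OASIS, RMSProp and Adam}

In Theorem~\ref{thm:lower} we choose the estimates $B_r$. In the next two results the algorithm generates them.

\begin{theorem}\label{thm:rules}
For every $\beta\in[0,1)$ there are $\theta_\beta,c_\beta,C_\beta>0$ with the following property. Let $L=\Gamma=3\alpha$, $H\ge2$, $\theta\le\theta_\beta$ and $\kappa\theta^2\ge C_\beta$. Run Algorithm~\ref{alg} on $\R^4$ with global scaling and exact local gradients. Start from any diagonal $0\preceq D_{-1}\preceq\Gamma I$ and any nonzero multiple $x_0$ of $(1,1,1,1)$.
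\begin{enumerate}
\item[(a)] There are two quadratics satisfying Assumption~\ref{as:f}, both minimized at $0$, on which OASIS scaling diverges exponentially with probability one.
\item[(b)] Let $B_r=\diag\min\{|\nabla f_{m_r}(x_r)|,\Gamma\}$, where the clients $m_r$ are drawn independently and uniformly. There are sixteen quadratics satisfying Assumption~\ref{as:f}, with $x_*=0$ and $\zeta>0$, on which both RMSProp and Adam scaling give
\[
\limsup_{R\to\infty}\Delta(x_R)\ge c_\beta\,\zeta^2/L\qquad\text{with probability one.}
\]
\end{enumerate}
On the same problems, with the same $\gamma$, the iterates converge linearly to $x_*$ if $H=1$ or if the scaling is frozen.
\end{theorem}

The error in (b) does not shrink with the step size or with the initial distance to $x_*$.

\begin{theorem}\label{thm:cycle}
Let $\beta\in[0,1)$, $H\ge2$, $\Gamma>\alpha$ and $0<\gamma\le\alpha/L$. Consider Algorithm~\ref{alg} with exact gradients and global RMSProp scaling, $B_r=\diag|\nabla f(x_r)|$. There are two $L$-smooth strongly convex quadratics on $\R^4$ with a common minimizer, and initial values $x_0\neq x_*$ and $D_{-1}$, such that $x_{r+2}=x_r$ for all $r$. Along this orbit, $B_r$ and $D_r$ lie strictly between $\alpha I$ and $\Gamma I$.
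\end{theorem}

\section{Discussion}

\subsection{Interpretation of the results}

\begin{itemize}
\item \textbf{The mechanism.}
On quadratics, a round is a scaled gradient step on a surrogate objective \cite{charles}. If $H=1$, the surrogate is $f$, which then serves as a Lyapunov function for every scaling. If the scaling is constant, the distance in its norm serves instead. For $H\ge2$ the surrogate depends on the scaling, so the objective and the metric move together and both Lyapunov functions are lost. That switching between stable systems can be unstable is classical \cite{liberzon}. A closer analogue is the no-pumping theorem of statistical physics \cite{pump}: periodic driving produces a net current only if it varies both the energy levels and the barriers.

\item \textbf{The exponent.}
Take $L=1$ and a rapidly varying scaling. Along the flattest direction, a client gradient can have size $\kappa^{-1/2}\norm{x-x_*}$ while the global gradient has size $\kappa^{-1}\norm{x-x_*}$. The drift can then increase the error by a fraction of order $\theta^2\kappa^{-1/2}$ per round, while descent removes a fraction $\theta/\kappa$. These balance at $\theta=\kappa^{-1/2}$.

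\item \textbf{Scope.}
The results concern constant step sizes and, like the theory in \cite{savic}, no first-moment momentum. We have not optimized the dependence on $K$, or on $\beta$ in Theorem~\ref{thm:rules}. We do not claim that the cycle in Theorem~\ref{thm:cycle} attracts nearby orbits.
\end{itemize}

\subsection{Discussion of results from \cite{savic}}

The heterogeneous result \cite[Theorem~2]{savic} assumes $\gamma\le\alpha/(10(H-1)L)$. Its statement does not mention $\beta$, but its proof invokes \cite[Corollary~1]{savic}, which in our notation requires
\[
1-\beta\lesssim\frac{\theta}{H\kappa}.
\]
The instance of Theorem~\ref{thm:lower} satisfies the other assumptions made there, and has neither noise nor heterogeneity at the solution. A restriction on $\beta$ is therefore a real hypothesis. At the largest step size allowed in \cite{savic}, and for bounded $H$, the requirement $1-\beta\lesssim1/\kappa$ is even of the right order. For smaller steps or longer rounds, the right condition is the weaker one in Table~\ref{tab}.

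The noise models differ: that theorem assumes smooth convex sample functions, and Theorem~\ref{thm:upper} assumes bounded variance. Our negative results use exact local gradients and apply to both models.

\section{A worked example}\label{sec:example}

All counterexamples come from one family. Take the orthonormal basis
\[
e_0=\tfrac12(1,1,1,1),\quad e_1=\tfrac12(1,1,-1,-1),\quad e_2=\tfrac12(1,-1,1,-1),\quad e_3=\tfrac12(1,-1,-1,1).
\]
Let $J=\diag(1,-1,1,-1)$, so that $Je_0=e_2$ and $Je_1=e_3$. For $0<b\le a\le1$, let $S$ be the symmetric matrix with eigenvalues $b,a,1,1$ on $e_0,e_1,e_2,e_3$. Define
\begin{equation}\label{eq:pair}
f_\pm(x)=\frac\ell2\ev{Sx,Q_\pm Sx},\qquad Q_\pm=I\pm\tfrac12J .
\end{equation}
The two clients put different weights on the same four residuals. Their Hessians have spectrum in $[\ell b^2/2,\,3\ell/2]$, both are minimized at $0$, and their average is $f(x)=\frac\ell2\norm{Sx}^2$. Put
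\[
h=\gamma\ell/\alpha,\qquad P_r=\alpha\hat D_r^{-1},\qquad X=\diag(1,1,-1,-1).
\]

The simplest case can be checked by hand. Let $H=2$, $a=1$, $h\le2/3$ and $P_r=pI+(-1)^rqX$, where $q\ne0$ and $p\pm q\in[1/K,1]$. The plane spanned by $e_0,e_1$ is invariant under a round. In this basis, an even round applies $I-Y$, where
\[
Y=2hPS^2-h^2(PS^2)^2-\tfrac{h^2}4(PS)^2,\qquad P=\begin{pmatrix}p&q\\q&p\end{pmatrix},\quad S=\begin{pmatrix}b&0\\0&1\end{pmatrix}.
\]
With $T=\diag(1,-1)$, two rounds apply $(T(I-Y))^2$. The matrix $Y$ is $P$ times a positive semidefinite matrix, so $\det Y\ge0$. Hence
\[
\det\big(I-T(I-Y)\big)=2Y_{00}-\det Y\le 2hb\big(2pb-hq^2/4\big).
\]
This is negative when $b<hq^2/(8p)$. Then $T(I-Y)$ has a real eigenvalue greater than one, and the method diverges.

\section{Conclusion}

A shared preconditioner does not by itself make a local method stable. On heterogeneous strongly convex problems, the scaling must also change slowly enough, and $\Lambda$ gives the permitted speed up to constants. Two questions remain open: the sharp dependence on $\Gamma/\alpha$, and the threshold in the presence of first-moment momentum.

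\appendix

\section{Basic facts and auxiliary lemmas}

Write $\omega=1-\beta$. Assumption~\ref{as:f} gives the standard inequalities
\begin{gather}
2\mu\Delta(x)\le\norm{\nabla f(x)}^2,\qquad \avg\norm{\nabla f_m(x)}^2\le4L\Delta(x)+2\zeta^2,\label{eq:basic}\\
\ev{\nabla f_m(x'),x-y}\ge f_m(x)-f_m(y)-\tfrac L2\norm{x'-x}^2.\label{eq:three}
\end{gather}
The last one is the sum of the smoothness inequality for $x',x$ and the convexity inequality for $x',y$.

\begin{proof}[Proof of Lemma~\ref{lem:D}]
Let $j=2$ for \eqref{eq:sq} and $j=1$ for \eqref{eq:lin}. Entrywise, $|D_r|\le\Gamma$ by induction, and
\[
|D_{r+1}|^j\le\hat D_r^j+\omega\Gamma^j\le(1+\omega K^j)\hat D_r^j .
\]
The right side is also at least $\alpha^j$. Taking $j$-th roots proves the claim.
\end{proof}

\section{Proofs below the threshold}

In this section we divide $\gamma$ and all matrices by $\alpha$, which does not change the iterates. Then
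\[
I\preceq\hat D^m_r\preceq KI,\qquad \gamma\le1/L,\qquad \hat D_{r+1}\preceq(1+w)\hat D_r,\quad\text{where } w=K^2\omega .
\]
Put $\eta=\gamma H$, so that $\theta=\eta L$. Within a round we write $x=x_r$, $D=\hat D_r$ and $\Delta=\Delta(x_r)$, and $\E_r$ is the expectation over the samples of that round. The averaging rule gives
\[
x_{r+1}=x-\eta D^{-1}\bar g,\qquad \bar g=\frac1{MH}\sum_{m}\sum_{k<H}\nabla f_m(x^m_{r,k},z^m_{r,k}).
\]
The drift is $V=\frac1{MH}\sum_m\sum_{k<H}\E_r\norm{x^m_{r,k}-x}^2$.

\subsection{Auxiliary lemmas}

\begin{lemma}\label{lem:drift}
If $\theta\le1/4$, then
\[
LV\le16\theta^2\Delta+8L\eta^2\Big(\zeta^2+\frac{\sigma^2}H\Big),\qquad
\E_r\norm{\bar g}^2\le3\norm{\nabla f(x)}^2+3L^2V+\frac{3\sigma^2}{MH}.
\]
\end{lemma}

\begin{proof}
Split each stochastic gradient into $\nabla f_m(x)$, the difference $\nabla f_m(x^m_{r,k})-\nabla f_m(x)$, and noise. The noise terms are orthogonal martingale differences. This gives the second bound. Since $\hat D_r^m\succeq I$, it also gives
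\[
V\le3\eta^2\avg\norm{\nabla f_m(x)}^2+3\theta^2V+\frac{3\eta^2\sigma^2}H .
\]
Now use $3\theta^2\le1/4$ and \eqref{eq:basic}.
\end{proof}

The Lyapunov function interpolates between a squared distance and the function value. Put $\lambda=\max\{\mu,\min\{L,4w/\eta\}\}$ and
\[
F_r=\begin{cases}
\min_y\big\{\Delta(y)+\frac\lambda2\norm{y-x_r}^2_{\hat D_r}\big\}, & w\le\theta/4,\\[2pt]
\Delta(x_r), & w>\theta/4 .
\end{cases}
\]
In the second case $\lambda=L$. In both cases,
\begin{equation}\label{eq:F}
\tfrac\mu4\norm{x_r-x_*}^2\le F_r\le\min\big\{\Delta(x_r),\ \tfrac{\lambda K}2\norm{x_r-x_*}^2\big\}.
\end{equation}

\begin{lemma}\label{lem:step}
If $\theta\le1/(24K)$, then
\[
\E_rF_{r+1}\le F_r-\frac{\eta\mu}{8K}\Delta+\lambda\eta\Big(2LV+\frac{3\eta\sigma^2}{MH}\Big).
\]
\end{lemma}

\begin{proof}
\emph{Case $w\le\theta/4$.} Here $w\le\lambda\eta/4\le1$. Let $y$ attain the minimum in $F_r$, and put $\delta=f(x)-f(y)$. We need three bounds:
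\begin{equation}\label{eq:delta}
\lambda\norm{x-y}_D^2\le\delta,\qquad \Delta\le\frac{2K\lambda}\mu\,\delta,\qquad\norm{\nabla f(x)}^2\le4KL\delta .
\end{equation}
The first follows from convexity and $\nabla f(y)=\lambda D(x-y)$. For the second, \eqref{eq:basic} gives $\Delta(y)\le K\lambda^2\norm{x-y}_D^2/(2\mu)\le K\lambda\delta/(2\mu)$, and $\Delta=\delta+\Delta(y)$. For the third, compare $y$ with the point $x-\nabla f(x)/(2KL)$ and use $L+\lambda K\le2KL$.

By \eqref{eq:three}, $\E_r\ev{\bar g,x-y}\ge\delta-LV/2$. Lemma~\ref{lem:drift} and \eqref{eq:delta} then give
\begin{align*}
\E_r\norm{x_{r+1}-y}_D^2
&\le\norm{x-y}_D^2-2\eta\delta+\eta LV+3\eta^2\Big(4KL\delta+L^2V+\frac{\sigma^2}{MH}\Big)\\
&\le\norm{x-y}_D^2-\eta\delta+2\eta LV+\frac{3\eta^2\sigma^2}{MH}.
\end{align*}
For every realization, $F_{r+1}\le\Delta(y)+(1+w)\frac\lambda2\norm{x_{r+1}-y}_D^2$. Hence
\[
\E_rF_{r+1}\le F_r+\frac{w\delta}2-\frac{\lambda\eta\delta}2+\lambda\eta\Big(2LV+\frac{3\eta\sigma^2}{MH}\Big).
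\]
The two terms containing $\delta$ sum to at most $-\lambda\eta\delta/4\le-\eta\mu\Delta/(8K)$.

\emph{Case $w>\theta/4$.} We have $\norm{\E_r\bar g-\nabla f(x)}^2\le L^2V$. Smoothness, Young's inequality and Lemma~\ref{lem:drift} give
\begin{align*}
\E_r\Delta(x_{r+1})
&\le\Delta-\frac\eta{2K}\norm{\nabla f(x)}^2+\frac\eta2L^2V+\frac{L\eta^2}2\E_r\norm{\bar g}^2\\
&\le\Delta-\frac\eta{4K}\norm{\nabla f(x)}^2+\eta L^2V+\frac{3L\eta^2\sigma^2}{2MH}.
\end{align*}
The claim follows from \eqref{eq:basic} and $\lambda=L$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Put $\theta_0=1/(24K)$ and $c_K=\theta_0^3/(2K^3)$.

(a) The definition of $\lambda$ gives
\[
\lambda/\mu\le4K^2\mathcal A,\qquad \lambda\theta^2/\mu\le\max\{\theta^2,4K^2\Lambda\}\le1/(512K).
\]
Insert the drift bound into Lemma~\ref{lem:step}. The resulting term $32\lambda\eta\theta^2\Delta$ is at most $\eta\mu\Delta/(16K)$. Since $F_r\le\Delta$, we obtain
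\[
\E_rF_{r+1}\le\Big(1-\frac{\theta}{16K\kappa}\Big)F_r+\frac{16\lambda\eta}L\left[\frac{\theta\sigma^2}{MH}+\theta^2\Big(\zeta^2+\frac{\sigma^2}H\Big)\right].
\]
Unrolling this recursion and applying \eqref{eq:F} proves (a).

(b) If $\theta\ge1$, then $\Lambda=\kappa\omega/\theta$. If $\theta_0<\theta<1$, then $\Lambda\ge\kappa\theta^2\omega\ge\theta_0^3\kappa\omega/\theta$. In both cases $w\le\theta/(2K\kappa)=\nu H/2$, where $\nu=\gamma\mu/K$.

In the norm of $D^m=\hat D_r^m$, the function $f_m$ is $(\mu/K)$-strongly convex and $L$-smooth. An exact local step is therefore a $(1-\nu)$-Lipschitz map in this norm, and it moves $x_*$ by at most $\gamma\norm{\nabla f_m(x_*)}$. By convexity of the square,
\[
\E_r\norm{x^m_{r,k+1}-x_*}^2_{D^m}\le(1-\nu)\,\E_r\norm{x^m_{r,k}-x_*}^2_{D^m}+\frac{\gamma^2}\nu\norm{\nabla f_m(x_*)}^2+\gamma^2\sigma^2 .
\]
Jensen's inequality in each coordinate gives $\norm{x_{r+1}-x_*}^2_D\le\avg\norm{x^m_{r,H}-x_*}^2_{D^m}$. Also $1+w\le\min\{e^{\nu H/2},2K^2\}$. Thus
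\[
\E_r\norm{x_{r+1}-x_*}^2_{\hat D_{r+1}}\le e^{-\nu H/2}\norm{x_r-x_*}^2_{\hat D_r}+2K^2\min\{1,\nu H\}\Big(\frac{K^2\zeta^2}{\mu^2}+\frac{K\gamma\sigma^2}\mu\Big).
\]
Unroll this, using $\min\{1,\nu H\}\le3(1-e^{-\nu H/2})$ and $\gamma=\theta/(HL)$. \qed

\section{Proofs above the threshold}

We use the pair \eqref{eq:pair} and the notation of Section~\ref{sec:example}, so $K^{-1}I\preceq P_r\preceq I$. Put $\vartheta=hH$ and $\rho=b/a$. We treat two settings at once:
\begin{enumerate}
\item[(I)] every $P_r$ is a linear combination of $I$ and $X$, and $\U=\operatorname{span}\{e_0,e_1\}$;
\item[(II)] $a=1$, the diagonal matrices $P_r$ are arbitrary, and $\U=\R^4$.
\end{enumerate}
In the variable $\xi=Sx$, a local step applies $I-hG_rQ_\pm$, where $G_r=SP_rS$. A round is therefore
\begin{equation}\label{eq:round}
\xi_{r+1}=\xi_r-\vartheta G_rW_r\xi_r,\qquad W_r=\frac1{2H}\sum_\pm\sum_{k<H}Q_\pm(I-hG_rQ_\pm)^k .
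\end{equation}
The subspace $\U$ is invariant under $S$, $P_r$ and $W_r$. Indeed, in setting (I) it is the fixed space of the coordinate permutation $(1\,2)(3\,4)$, which commutes with $S$ and $P_r$ and exchanges $Q_+$ with $Q_-$. In both settings, $S$ acts on $\U\cap e_0^\perp$ as multiplication by $a$.

\subsection{Auxiliary lemma}

The deviation of $P_r$ from a multiple of the identity is described by
\[
q_r=P_re_0-\ev{e_0,P_re_0}e_0=\sum_{j=1}^3q_{r,j}e_j,\qquad\norm{q_r}\le1 .
\]
We measure its mean square, and its imbalance over windows of $N$ rounds, by
\[
\mathcal V=\liminf_{R\to\infty}\frac1R\sum_{r<R}q_{r,1}^2,\qquad
\mathcal I_N=\limsup_{n\to\infty}\frac1n\sum_{i<n}\Big\lVert\frac1N\sum_{r=iN}^{(i+1)N-1}q_r\Big\rVert .
\]
The next lemma holds for each sequence $(P_r)$ separately, however it is generated.

\begin{lemma}\label{lem:pump}
There are $\vartheta_0,C_1>0$, depending only on $K$, such that the following holds in both settings. Let $H\ge2$ and $\rho\le\vartheta\le\vartheta_0$, and let $x_0$ be a nonzero multiple of $e_0$. Then for every $N\ge1$,
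\[
\liminf_{R\to\infty}\frac1R\ln\norm{\xi_R}\ge\vartheta^2ab\left[\frac{\mathcal V}{16}-C_1\Big(\mathcal I_N+N\vartheta a^2+\vartheta+\frac\rho\vartheta\Big)\right].
\]
\end{lemma}

\begin{proof}
Constants in $O(\cdot)$ are absolute. Write $\xi_r=s_r(e_0+u_r)$ with $u_r\in\U\cap e_0^\perp$. We have $u_0=0$, and by linearity we may assume $s_0>0$.

\emph{Step 1: one round.} Suppose $s_r>0$ and $\norm{u_r}\le1$, and drop the index $r$. Since $\norm G\le1$, we have $(I-hGQ_\pm)^k=I-khGQ_\pm+O(\vartheta^2)$ for $k<H$. Hence
\[
W=I-\tau(4G+JGJ)+O(\vartheta^2),\qquad\tau=\frac{h(H-1)}8\in\Big[\frac\vartheta{16},\frac\vartheta8\Big].
\]
We have $Ge_0=O(b)$. Since $SJe_0=Je_0$ and $P$ commutes with $J$,
\[
JGJe_0=JSJ\,Pe_0=\ev{e_0,Pe_0}e_0+q_1e_1+bq_2e_2+aq_3e_3 .
\]
Put $\tilde q=q_1e_1+aq_3e_3$, so that $\ev{q,\tilde q}\ge q_1^2$. Using $b\le\rho\le\vartheta$, we obtain $W(e_0+u)=w_0e_0+v$, where $w_0=O(1)$, $v\in\U\cap e_0^\perp$ and
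\begin{equation}\label{eq:v}
v=u-\tau\tilde q+O(\vartheta\norm u+\vartheta^2).
\end{equation}
Let $\tilde P$ be the compression of $P$ to $\U\cap e_0^\perp$. Its spectrum lies in $[1/K,1]$, and $Pv=\ev{q,v}e_0+\tilde Pv$. Since $G(w_0e_0+v)=SP(bw_0e_0+av)$, equation \eqref{eq:round} becomes
\begin{equation}\label{eq:su}
\frac{s_{r+1}}{s_r}=1-\vartheta ab\big(\ev{q,v}+O(\rho)\big),\qquad
\frac{s_{r+1}}{s_r}\,u_{r+1}=u-\vartheta a^2\big(\tilde Pv+O(\rho)\big).
\end{equation}

\emph{Step 2: $u_r$ stays small and moves slowly.} By \eqref{eq:su}, $s_{r+1}/s_r=1+O(\vartheta a^2\rho)$, which lies in $[1/2,3/2]$ if $\vartheta_0$ is small. Since $v-u=O(\vartheta)$ and $\rho\le\vartheta$, there is an absolute constant $C_0$ with
\[
\norm{u_{r+1}-(I-\vartheta a^2\tilde P)u_r}\le C_0\vartheta^2a^2 .
\]
In particular, $\norm{u_{r+1}}\le(1-\vartheta a^2/K)\norm{u_r}+C_0\vartheta^2a^2$. Take $\vartheta_0\le1/(C_0K)$. By induction, for all $r$,
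\begin{equation}\label{eq:cone}
s_r>0,\qquad\norm{u_r}\le C_0K\vartheta\le1,\qquad\norm{u_{r+1}-u_r}\le C\vartheta^2a^2 .
\end{equation}

\emph{Step 3: growth of $s_r$.} Now $\norm v\le C\vartheta$, so $|s_{r+1}/s_r-1|\le C\vartheta^2ab$. Combine \eqref{eq:v} and \eqref{eq:su} with the inequality $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$. This gives
\[
\ln\frac{s_{r+1}}{s_r}\ge\vartheta ab\Big[\frac\vartheta{16}q_{r,1}^2-\ev{q_r,u_r}-C(\vartheta^2+\rho)\Big].
\]
On a window of $N$ consecutive rounds, replace $u_r$ by its value at the start of the window. By \eqref{eq:cone},
\[
\sum_r\ev{q_r,u_r}\le C\vartheta\Big\lVert\sum_rq_r\Big\rVert+CN^2\vartheta^2a^2 .
\]
Sum over the windows and divide by $R$. An incomplete last window contributes a bounded amount to the sum. Finally, $\norm{\xi_R}\ge s_R$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{The scaling.} Let $n=\lceil1/\omega\rceil$ and $N=4n\le8/\omega$. Let $B_r$ alternate between $\diag(\Gamma,\Gamma,\alpha,\alpha)$ and $\diag(\alpha,\alpha,\Gamma,\Gamma)$, holding each value for $2n$ rounds. We are in setting (I), and $\hat D_r=D_r$.

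Let $j=2$ for \eqref{eq:sq} and $j=1$ for \eqref{eq:lin}. Since $\beta^n\le1/e$, in the last $n$ rounds of each phase we have
\[
\big|(D_r)_{11}^j-(D_r)_{33}^j\big|\ge(1-2/e)(\Gamma^j-\alpha^j).
\]
As $q_{r,1}=\frac12((P_r)_{11}-(P_r)_{33})$, it follows that $\mathcal V\ge c_1$ for some $c_1>0$ depending only on $K$.

The recursion for $D_r^j$ is a contraction, so $D_r$ approaches its unique $N$-periodic solution. By uniqueness, shifting that solution by $N/2$ exchanges the two pairs of coordinates, and so changes the sign of $q_r$. Therefore $\mathcal I_N=0$.

\emph{The functions.} Choose $\delta=\min\{2/3,\ \vartheta_0,\ c_1/(96C_1)\}$ and set
\[
\ell=\delta L\min\{1,1/\theta\},\qquad a^2=\min\{1,\delta/(N\vartheta)\},\qquad b=\delta a\vartheta .
\]
Then $\vartheta=\delta\min\{\theta,1\}$ and $\rho=\delta\vartheta$. Each of $N\vartheta a^2$, $\vartheta$ and $\rho/\vartheta$ is at most $\delta$. Moreover,
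\[
\vartheta a^2=\min\{\vartheta,\delta/N\}\ge\tfrac\delta8\min\{\theta,\omega\}.
\]
Since $\norm{x_R}\ge\norm{\xi_R}$, Lemma~\ref{lem:pump} gives a growth rate of at least
\[
\tfrac{c_1}{32}\vartheta^2ab=\tfrac{c_1\delta}{32}\vartheta^3a^2\ge c\min\{\theta,1\}^2\min\{\theta,\omega\}.
\]
It remains to check Assumption~\ref{as:f}. We have $3\ell/2\le L$, and
\[
\frac{\ell b^2}2=\frac{\delta^2}2\,\ell\vartheta\cdot\vartheta a^2\ge\frac{\delta^5}{16}L\min\{\theta,1/\theta\}\min\{\theta,\omega\}=\frac{\delta^5}{16}\Lambda\mu .
\]
This is at least $\mu$ when $\Lambda\ge C_K:=16/\delta^5$. \qed

\subsection{Proof of Corollary~\ref{cor:rounds}}

The problem $f_m(x)=\frac\mu2\norm x^2$ with $\hat D_r=\alpha I$ shows that the guaranteed rate is at most $-H\ln(1-\gamma\mu/\alpha)\le2\theta/\kappa$. Also $\theta\le H$. This gives the lower bounds on $\mathcal R$ in the first two cases.

For $H=1$ and $\gamma=\alpha/L$, each round decreases $f$ by at least $\norm{\nabla f(x_r)}^2/(2KL)$, so the rate is at least $c/\kappa$. In the second case, take $\theta=H$. Then $\Lambda=\kappa\omega/H\le c_K$, and Theorem~\ref{thm:upper} gives rate at least $cH/\kappa$.

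In the third case, put $\theta_*=\max\{\kappa^{-1/2},1/(\kappa\omega)\}\le1$. At $\theta=c_K\theta_*$ we have $\Lambda\le c_K$, so the rate is at least $c\theta_*/\kappa$. Conversely, $\Lambda\ge C_K$ both when $C_K\theta_*\le\theta\le1$ and when $1\le\theta\le H$. By Theorem~\ref{thm:lower}, a positive guaranteed rate requires $\theta<C_K\theta_*$, and it is then at most $2C_K\theta_*/\kappa$. Hence $\mathcal R=\Theta(\kappa/\theta_*)$. \qed

\section{Proofs for OASIS, RMSProp and Adam}

\subsection{Proof of Theorem~\ref{thm:rules}}

We work in setting (II), with $K=3$ and $\ell=2\alpha$. Then $3\ell/2=L$ and $\vartheta=2\theta/3$. The parameter $b$ is chosen below.

\emph{The problems.} For (a), take the pair \eqref{eq:pair}. Its average has Hessian $2\alpha(I-(1-b^2)e_0e_0^\top)$. If $\bar v_r$ is the mean of the entries of the Rademacher vector $v_r$, then
\[
(B_r)_{ii}=2\alpha\big(1-(1-b^2)v_{r,i}\bar v_r\big)\in[0,3\alpha].
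\]
For (b), take the sixteen functions $f_\pm(x)+\ev{y,x}$, where $y$ ranges over the eight vectors with one entry $\pm2\alpha$ and three zeros. Then $x_*=0$ and $\zeta^2=4\alpha^2$. The local iterates are affine in $y$, and the offsets have mean zero. The averaged iterates therefore obey \eqref{eq:round} exactly.

In both cases $\alpha I\preceq\hat D_r\preceq\Gamma I$ for all $r$. If $H=1$, every round is a descent step on $f$. If the scaling is frozen, every round is a contraction toward $0$ in its norm. This proves the last sentence of the theorem, provided $\theta_\beta\le1$.

\emph{A reference process.} Define $(B^*_r)_{ii}=2\alpha(1-v_{r,i}\bar v_r)$ in (a). In (b), define $B_r^*=\diag|y_r|$, where $y_r$ is the offset of client $m_r$. Extend these i.i.d.\ sequences to all $r\in\mathbb Z$. Let $D_r^*$ be the stationary solution of the relevant rule with inputs $B_r^*$ and constant momentum $\beta$. Define $P_r^*$ and $q_r^*$ from it as before. In each case, their law depends only on $\beta$.

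The law of $B_r^*$ is invariant under permutations of the coordinates. Hence $\E P_0^*$ is a multiple of $I$, and $\E q_0^*=0$.

With positive probability, $B_r^*$ equals $\alpha\diag(3,1,1,1)$ in (a), or $\alpha\diag(2,0,0,0)$ in (b). After a long run of this value, $q^*_{r,1}$ is close to $-1/6$ or $-1/8$, respectively. Hence $\nu:=\E(q^*_{0,1})^2>0$.

Choose $0<\delta\le\min\{1/2,\vartheta_0\}$ with $(\nu-2\delta)/16>5C_1\delta$. The shift of an i.i.d.\ sequence is ergodic, and so are its powers. By the mean ergodic theorem, there is $N$ with $\E\norm{\frac1N\sum_{r=0}^{N-1}q^*_r}\le\delta$. By Birkhoff's theorem, the reference process almost surely has $\mathcal V=\nu$ and $\mathcal I_N\le\delta$.

\emph{The parameters.} Put $\theta_\beta=\delta/N$ and $b=\delta\vartheta$. The strong convexity constant $\ell b^2/2=4L\delta^2\theta^2/27$ is at least $\mu$ when $\kappa\theta^2\ge C_\beta:=27/(4\delta^2)$. Consider the event
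\begin{equation}\label{eq:close}
\limsup_{r\to\infty}\norm{D_r-D_r^*}\le\alpha\delta .
\end{equation}
On it, $\limsup_r\norm{P_r-P_r^*}\le\delta$. So, almost surely on this event, the actual sequence has $\mathcal V\ge\nu-2\delta$ and $\mathcal I_N\le2\delta$. The bracket in Lemma~\ref{lem:pump} is then at least $(\nu-2\delta)/16-5C_1\delta>0$, and $\norm{\xi_R}$ grows exponentially.

\emph{Comparison with the reference process.} For all three scalings,
\begin{equation}\label{eq:track}
\limsup_r\norm{D_r-D_r^*}\le\limsup_r\norm{B_r-B_r^*}.
\end{equation}
For \eqref{eq:lin} this is immediate. For \eqref{eq:sq}, the triangle inequality in $\R^2$ gives, entrywise,
\[
|D_r-D^*_r|\le\big(\beta|D_{r-1}-D_{r-1}^*|^2+(1-\beta)|B_r-B_r^*|^2\big)^{1/2}+o(1).
\]
The term $o(1)$ accounts for $\beta_r\to\beta$ in Adam. Taking upper limits gives \eqref{eq:track}.

In (a), $\norm{B_r-B_r^*}\le2\alpha b^2\le\alpha\delta$. So \eqref{eq:close} always holds, which proves (a).

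In (b), $\norm{B_r-B_r^*}\le\max_\pm\norm{\nabla f_\pm(x_r)}\le3\alpha\norm{\xi_r}$. The event $\limsup_r\norm{\xi_r}\le\delta/3$ thus implies \eqref{eq:close}, and hence almost surely implies $\norm{\xi_R}\to\infty$. It must therefore have probability zero. Since $\Delta(x_R)=\alpha\norm{\xi_R}^2$ and $\zeta^2/L=4\alpha/3$, part (b) holds with $c_\beta=\delta^2/12$. Finally, take the smaller $\theta_\beta$ and the larger $C_\beta$ from the two parts. \qed

\subsection{Proof of Theorem~\ref{thm:cycle}}

Take \eqref{eq:pair} with $\ell=2L/3$, so that $h\le2/3$. We work in setting (I), with $P=p(I+\varepsilon X)$ and $p=K^{-1/2}$.

The permutation $(1\,3)(2\,4)$ commutes with $S$ and $J$, fixes $e_0$, and changes the signs of $e_1$ and $\varepsilon$. Suppose that a round with parameter $\varepsilon$ maps $\xi=s(e_0+ue_1)$ to $s(e_0-ue_1)$. By this symmetry, a round with parameter $-\varepsilon$ maps it back. We find such a pair of rounds whose matrices are the ones RMSProp produces.

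\emph{The scaling.} Write $u=t\rho$ with $t>0$ small. At the first point the gradient is
\[
\nabla f=\ell S\xi=\tfrac12\ell sb\,(1+t,1+t,1-t,1-t),
\]
and at the second point $t$ changes sign. For gradients $g_r$ of period two, rule \eqref{eq:sq} has the periodic solution $D_r^2=\diag(g_r^2+\beta g_{r-1}^2)/(1+\beta)$. Accordingly, define $\varepsilon=\varepsilon(t)$ by
\[
\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2=\frac{(1-t)^2+\beta(1+t)^2}{(1+t)^2+\beta(1-t)^2},\qquad|\varepsilon|<1 .
\]
Then $\psi(t)=-\varepsilon(t)/t$ is smooth near $0$, with $\psi(0)=(1-\beta)/(1+\beta)>0$. Once $b$ is fixed, we choose $s>0$ so that $\alpha D_0^{-1}=p(I+\varepsilon X)$, and we put $D_{-1}=D_1$. As $t\to0$, all diagonal entries of $D_r$ and $B_r$ tend to $\alpha/p=\sqrt{\alpha\Gamma}$, which lies in $(\alpha,\Gamma)$.

\emph{The round.} In the basis $e_0,e_1$, the matrix $W$ is symmetric, and its entries are polynomials in $(a,b,\varepsilon)$. By the symmetry above, $W_{01}=-\varepsilon\chi$ for a polynomial $\chi$.

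At $a=b=0$, the local iterates started from $\xi\in\U$ are $\xi\mp\frac12(I-(I-hP)^k)J\xi$. Thus $W=\frac34I+\frac1{4H}\sum_{k<H}(I-hP)^k$ on $\U$. At $(a,b,\varepsilon)=(0,0,0)$ this gives
\[
W_{00}>0,\qquad\chi=\frac{hp}{4H}\sum_{k=1}^{H-1}k(1-hp)^{k-1}>0,
\]
where the second inequality uses $H\ge2$.

By \eqref{eq:round}, the required condition is $\vartheta W(e_0+ue_1)=2uG^{-1}e_1$, where
\[
G^{-1}e_1=\frac1{p(1-\varepsilon^2)}\Big(-\frac\varepsilon{ab}\,e_0+\frac1{a^2}\,e_1\Big).
\]
Substitute $a=t\hat a$, $b=\rho a$ and $u=t\rho$, and put $\phi(t)=\vartheta p(1-\varepsilon^2)/2$. The two components become
\[
\phi\,\hat a^2\,(W_{00}+t\rho W_{01})=\psi,\qquad\rho=\phi\,t^2\hat a^2\,(\psi\chi+\rho W_{11}).
\]
These equations are smooth in $(t,\hat a,\rho)$. At $t=0$ they have the solution $\hat a=(\psi/(\phi W_{00}))^{1/2}$, $\rho=0$. The Jacobian in $(\hat a,\rho)$ at this point is $\diag(2\phi\hat aW_{00},1)$, which is invertible. The implicit function theorem gives a solution for every small $t>0$. The second equation shows that $\rho>0$, because $\psi\chi>0$. Hence $0<b<a<1$ for small $t$, and the two functions are strongly convex. Fixing one such $t$ completes the proof. \qed

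\end{document}
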